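# A Series Test for the Almost Sure Rates of Learning a Cost-to-Go Function on Uniformly Ergodic Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the almost sure rates at which a discounted cost-to-go function can be learned from one trajectory, when it is known to belong to a given class of bounded functions. The chain is unknown but uniformly ergodic, its invariant measure is comparable to a known measure, and the costs have an exponential moment. For every class and every decreasing rate $r$ with $nr(n)^2$ nondecreasing, attainability is shown to be equivalent to a series condition on local packing numbers. Every attainable rate is attained by a batch algorithm based on temporal differences. In particular, $n^{-1/2}$ is attainable exactly for countable classes. The iterated-logarithm rate is attainable exactly for countable unions of sets whose local packing numbers at scale $\varepsilon$ grow polynomially in $\log(1/\varepsilon)$. The best worst-case constant in that rate is also found for two families: a family of nonlinear classes on compact state-spaces, which includes the set of all ReLU networks, and kernel spaces with uniformly bounded eigenfunctions.

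## 1. INTRODUCTION

Temporal-difference learning estimates the cost-to-go function of a Markov chain from a single trajectory (Tsitsiklis and Van Roy, 1997). For a linear approximator with finitely many parameters, it was shown in (Tadić, 2002) that the error is almost surely $O(n^{-1/2}(\log\log n)^{1/2})$. Two suggestions accompany that result: the rate probably cannot be improved, and it is insensitive to the dimensions of the parameter and of the state-space.

Both suggestions lead away from linear approximators. If dimension does not matter, the same law should hold for some infinite-dimensional and nonlinear classes, and one would like to know which. If the rate cannot be improved, this should hold for all algorithms, and one would like to know what feature of the class causes it.

In this paper, these questions are answered for uniformly ergodic chains and classes of bounded functions which contain the true cost-to-go function. A single test (Theorem 1) decides whether a given rate can be attained on a given class. It covers nonparametric rates, the iterated-logarithm rate, and the rates between the latter and $n^{-1/2}$. Theorems 2 and 3 show that the constant in the law of the iterated logarithm is insensitive to dimension as long as the effective dimension after $n$ observations is $o(\log\log n)$. For kernel spaces, they give the exact cost of a dimension of order $\log\log n$. The results are illustrated with neural networks, and with a smooth one-parameter family on which no algorithm attains the iterated-logarithm rate.

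## 2. MAIN RESULTS

Let $S\subset R^{d'}$ be a Borel set, $\mu$ a probability measure on $S$, and $\alpha\in(0,1)$. The states $X_n\in S$ and the costs $Y_{n+1}\in R$ are observed. Given the past, $(X_{n+1},Y_{n+1})$ is drawn from a fixed kernel depending only on $X_n$. The law of $X_0$ is arbitrary. The cost-to-go function and the temporal differences of a function $J$ are

$$J_*(x)=E\Big(\sum_{n\ge0}\alpha^nY_{n+1}\,\Big|\,X_0=x\Big),\qquad d_{n+1}(J)=Y_{n+1}+\alpha J(X_{n+1})-J(X_n).$$

Let $\mathcal J$ be a nonempty class of bounded Borel functions on $S$. A common bound is not required. The following conditions are used.

**A1.** $\{X_n\}$ is uniformly ergodic, and its invariant measure satisfies $K^{-1}\mu\le\pi\le K\mu$ for some $K<\infty$.

**A2.** $\sup_xE(\exp(|Y_1|/K)\mid X_0=x)<\infty$ for some $K<\infty$.

**A3.** $J_*\in\mathcal J$.

Assumption A1 makes the geometry of $\mathcal J$ in $L^2(\pi)$ known up to a constant factor. Assumption A2 holds if $Y_{n+1}=c(X_n,X_{n+1})$ with $c$ bounded, and also if Gaussian noise is added. Assumption A3 says that the class is correctly specified.

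The norms of $L^2(\mu)$ and $L^2(\pi)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\pi$. Distances refer to $\|\cdot\|$. Let

$$\sigma^2=\sup_xE(d_1(J_*)^2\mid X_0=x),\qquad \ell_n=\log\log n,\qquad \rho_n=(2\ell_n/n)^{1/2}.$$

An *algorithm* is a sequence of measurable functions $\hat J_n$ of $(X_0,Y_1,X_1,\dots,Y_n,X_n)$ with values in $L^2(\mu)$. It may use $\mathcal J$, $\mu$ and $\alpha$, but not the kernel.

A *rate* is a continuous function $r$ on $[1,\infty)$, strictly decreasing from $r(1)=1$ to $0$, such that $tr(t)^2$ is nondecreasing. It is *attainable* on $\mathcal J$ if one algorithm satisfies $\|\hat J_n-J_*\|=O(r(n))$ w.p.1 for every process obeying A1–A3. The implied constant may depend on the process and on the path. Define $t_k$ by $r(t_k)=2^{-k}$, and put

$$s_k=4^{-k}t_k,\qquad k\ge0 .$$

Then $1=s_0\le s_1\le\cdots$. For $r(t)=t^{-1/2}$, $s_k=1$. The sequence $\rho_n$ has the order of a rate for which $s_k\asymp\log k$, and it is identified with that rate below.

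For $\mathcal K\subset\mathcal J$, let $N_k(J,\mathcal K)$ be the largest number of elements of $\mathcal K$ which are at distance less than $2^{2-k}$ from $J$ and at distances greater than $2^{-k}$ from each other. Let $N_k(\mathcal K)=\sup_{J\in\mathcal K}N_k(J,\mathcal K)$.

The lower bounds use the costs

$$Y_{n+1}=J(X_n)-\alpha J(X_{n+1})+\sigma W_{n+1},\tag{1}$$

where $J\in\mathcal J$, $\sigma>0$, and the $W_n$ are standard normal variables independent of each other and of the chain. In this case $J_*=J$ and $d_{n+1}(J_*)=\sigma W_{n+1}$.

**Theorem 1.** *For every class $\mathcal J$ and every rate $r$, the following statements are equivalent.*

*(i) $r$ is attainable on $\mathcal J$.*

*(ii) $\mathcal J$ is a countable union of sets $\mathcal K$, for each of which there is an integer $a\ge1$ such that*

$$\sum_{k\ge0}\big(N_k(J,\mathcal K)-1\big)\exp(-a\,s_{k+a})<\infty\qquad\text{for all }J\in\mathcal K.\tag{2}$$

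*(iii) For some fixed stationary chain obeying A1 and some fixed $\sigma>0$, there is an algorithm such that $\|\hat J_n-J\|=O(r(n))$ w.p.1 under (1), for every $J\in\mathcal J$.*

The proof is given in Appendix B.

*Remark.* The $k$-th term of (2) is the number of competitors of $J$ at scale $2^{-k}$, multiplied by the order of the probability of confusing $J$ with one of them. By (iii), knowing the dynamics does not enlarge the set of attainable rates. By (ii), this set does not depend on $\alpha$.

The next theorem concerns the constant.

**Theorem 2.** *Let $S$ be compact and equal to the support of $\mu$. Let $\mathcal J$ be a countable union of relatively compact subsets $\mathcal K$ of $C(S)$, each satisfying $\log N_k(\mathcal K)=o(\log k)$.*

*(i) There is an algorithm such that, whenever A1–A3 hold,*

$$\limsup_{n\to\infty}\rho_n^{-1}\|\hat J_n-J_*\|_\pi\le\frac{\sigma}{1-\alpha}\quad\text{w.p.1}.\tag{3}$$

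*(ii) Suppose that $\mathcal J$ contains a nondegenerate line segment. For every algorithm and all $\sigma,\varepsilon>0$, there is a process obeying A1–A3, with this value of $\sigma$, for which the limit superior in (3) is at least $(1-\varepsilon)\sigma/(1-\alpha)$ w.p.1.*

The proof is given in Appendices C and D.

*Remark.* The bound (3) involves neither the number of parameters, nor $d'$, nor the mixing time, nor any conditioning of the class. All of these may affect how long it takes for the bound to become accurate.

Almost sure rates for temporal-difference learning and related recursions are given in (Tadić, 2002, 2004), (Koval and Schwabe, 2003), (Qian et al., 2026) and (Liu et al., 2026). Those results concern a specified recursion in a fixed finite dimension. They do not require A3, and (Tadić, 2002) allows unbounded features, so they are not contained in the present ones. Bounds for kernel methods at a fixed sample size are obtained in (Duan et al., 2021) and (Duan and Wainwright, 2022).

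The closest work lies in statistics. Local packing numbers govern minimax rates at a fixed sample size (Le Cam, 1973; Birgé, 1983, 2006). For independent data and rates no faster than $\rho_n$, the sufficiency part of Theorem 1 is close to what those bounds and the Borel–Cantelli lemma give. The necessity of an iterated logarithm for a parameter ranging over an interval is shown, for time-uniform estimation, in (Farrell, 1964) and (Duchi and Haque, 2024); see also (Cheng and Zhang, 2026) for a reinforcement learning model. Consistent selection among finite-dimensional models at this scale goes back to (Hannan and Quinn, 1979). Distribution-dependent rates in expectation are classified for binary classification in (Bousquet et al., 2021). What appears to be new here is a necessary and sufficient condition for almost sure rates on an arbitrary class, together with the sharp constants beyond finite-dimensional models.

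Several devices in the proofs are borrowed:

- The tournament is from (Birgé, 2006), and selection of the first unrefuted set is from (Cover, 1973) and (Dembo and Peres, 1994).
- Testing temporal differences against functions is used in (Zanette and Wainwright, 2022). Inequality (5) is in the spirit of (Schapire and Warmuth, 1996).
- Passing to the convex hull of a preselected set is from (Lecué and Mendelson, 2009). It is combined with constrained projected equations (Bertsekas, 2011) and Maurey's sampling argument (Pisier, 1981).
- The mixture bound is from (Robbins, 1970). The scale-by-scale prior is adapted from (Duchi and Haque, 2024).

## 3. SPECIAL CASES

Theorem 1 is first specialized to particular rates. Functions which agree $\mu$-almost everywhere are counted as one.

**Corollary 1.** *(i) $n^{-1/2}$ is attainable if and only if $\mathcal J$ is countable. In that case, one algorithm gives $\|\hat J_n-J_*\|=0$ for all large $n$, w.p.1.*

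*(ii) $\rho_n$ is attainable if and only if $\mathcal J$ is a countable union of sets $\mathcal K$ for which $N_k(\mathcal K)$ is bounded by a polynomial in $k$.*

*(iii) If $\mathcal J$ contains a compact connected subset of $L^2(\mu)$ with more than one point, every attainable rate satisfies $\liminf_n r(n)/\rho_n>0$.*

The following lemma removes the countable decomposition when the test is used negatively.

**Lemma 1.** *Let $r$ be attainable on $\mathcal J$. Let $\Gamma\subset\mathcal J$ be nonempty and carry a complete metric for which the inclusion into $L^2(\mu)$ is continuous. Then there are a nonempty open set $U\subset\Gamma$ and an integer $a$ such that the series (2), with $\mathcal K=U$, is at most $a$ for every $J\in U$.*

The proofs are given in Appendix B.

Kernel spaces are considered next. Let $\phi_1,\phi_2,\dots$ be uniformly bounded and orthonormal in $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be square summable, and put

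$$\mathcal H=\Big\{\sum_j\theta_j\lambda_j\phi_j:\ \sum_j\theta_j^2<\infty\Big\},\qquad \kappa=\limsup_{j\to\infty}\frac{j}{\log\log(1/\lambda_j)}.$$

Let $y(0)=1$. For $0<\kappa<\infty$, let $y(\kappa)$ be the root $y>\kappa/2$ of

$$\Lambda_\kappa(y):=y-\frac\kappa2\Big(1+\log\frac{2y}{\kappa}\Big)=1.$$

The function $y(\cdot)$ is continuous, increasing and unbounded.

**Theorem 3.** *Let $\mathcal J=\mathcal H$. If $\kappa<\infty$, both conclusions of Theorem 2 hold with $\sigma/(1-\alpha)$ replaced by*

$$\frac{\sigma\sqrt{y(\kappa)}}{1-\alpha}.$$

*The upper bound is attained by least-squares temporal-difference learning (Bradtke and Barto, 1996) with the features $\{\phi_j:\lambda_j>1/n\}$, recomputed on a grid of times. If $\kappa=\infty$, the rate $\rho_n$ is not attainable.*

The proof is given in Appendices C and D.

## 4. EXAMPLES

Throughout this section, $S=[0,1]^{d'}$ and $\mu$ is the Lebesgue measure. Neural networks are considered first.

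**Corollary 2.** *Let $\mathcal J$ consist of all continuous piecewise affine functions with finitely many pieces, together with the ranges of countably many real-analytic maps $F:R^m\to C(S)$, where $m$ may vary. Then both conclusions of Theorem 2 hold.*

Thus, under A1 and A2, a single algorithm achieves (3) whenever $J_*$ is a feedforward network with ReLU activations, or with tanh activations, of any width and depth.

*Proof.* It suffices to cover $\mathcal J$ by countably many relatively compact subsets of $C(S)$ which, in $L^2(\mu)$, are bi-Lipschitz to Euclidean sets. For such sets $N_k(\mathcal K)$ is bounded.

A continuous piecewise affine function with affine components $g_1,\dots,g_m$ equals $\max_{A\in\mathcal A}\min_{i\in A}g_i$ for some family $\mathcal A$ of index sets (Ovchinnikov, 2002). It coincides with each $g_i$ on some rational ball. Fix $m$, $\mathcal A$, the balls, and an integer bound on the coefficients. On the resulting set, the formula bounds the uniform distance by a multiple of the distance between the coefficients. The balls bound the latter by a multiple of the $L^2$ distance.

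For an analytic $F$ on a connected open subset of $R^m$, use induction on $m$. Let $q$ be the maximal rank of $dF$. If $q=0$, then $F$ is constant. Otherwise, choose $q$ linear functionals on $L^2(\mu)$ and $q$ coordinates whose Jacobian determinant $g$ is not identically zero. Near a point where $g\ne0$, these functionals of $F$ serve as $q$ local coordinates, and $F$ does not depend on the remaining ones. Hence the local range is a bi-Lipschitz image of a cube. The set $\{g=0\}$ is covered by the countably many analytic hypersurfaces $\{\partial^\beta g=0,\ \nabla\partial^\beta g\neq0\}$, to whose charts the induction hypothesis applies. ∎

Analyticity cannot be replaced by smoothness, even for one parameter.

**Corollary 3.** *There is a $C^\infty$ map $F:[0,1]\to C(S)$ on whose range $\rho_n$ is not attainable.*

*Proof.* Let $\varepsilon_i=\exp(-4^i)$ and $M_i=\lceil\exp(2^i)\rceil$. Let $\phi_{i,l}$, $l\le M_i$, be distinct functions of the form $\sqrt2\cos(2\pi jx_1)$, $j\ge1$.

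Starting from $[0,1]$, cut each interval of level $i-1$ into $3M_i$ equal parts. Call the middle part of the $l$-th triple an interval $I$ of level $i$, with label $l(I)=l$. Let $\chi_I$ be a rescaled copy of a fixed smooth function which equals one on $I$ and is supported inside its triple. Put

$$F(t)=\sum_{i\ge1}\varepsilon_i\sum_{I\text{ of level }i}\chi_I(t)\phi_{i,l(I)}.$$

Intervals of level $i$ have length at least $\exp(-C2^i)$, so every differentiated series converges uniformly.

The range contains the compact set $\Gamma=\{\sum_i\varepsilon_i\phi_{i,l_i}\}$. Let $U\subset\Gamma$ be open and $J\in U$. For large $i$, varying $l_i$ alone shows that $N_k(J,U)\ge M_i$ when $2^{-k}<\varepsilon_i\le2^{1-k}$. Since $k\asymp4^i$, this exceeds every polynomial in $k$, and Lemma 1 applies. ∎

Rates strictly between $n^{-1/2}$ and $\rho_n$ also occur.

**Corollary 4.** *Let $\mathcal J$ consist of the constant functions $\sum_{i\ge1}\omega_i2^{-2^i}$, $\omega_i\in\{0,1\}$. Then $r$ is attainable if and only if $\liminf_n nr(n)^2/\log\log\log n>0$.*

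*Proof.* The numbers $N_k(\mathcal J)$ are bounded, and equal one unless $|k-2^i|\le4$ for some $i$. In any open subset of $\mathcal J$, every point has $N_k\ge2$ for some such $k$ and each large $i$. By Theorem 1 and Lemma 1, $r$ is attainable exactly when $\sum_i\exp(-as_{2^i+a})<\infty$ for some $a$. As $s_k$ is monotone, this means $\liminf_k s_k/\log\log k>0$. This is equivalent to the stated condition, because only the times with $r(n)<n^{-1/4}$ matter, and at these times $\log(1/r(n))\asymp\log n$. ∎

## 5. CONCLUSION

Under A1–A3, the attainable almost sure rates have been characterized for every class of bounded cost-to-go functions. The iterated-logarithm rate cannot be improved on classes containing a continuum, and it remains attainable up to a local entropy of order $\log\log(1/\varepsilon)$. Below that order, and under the compactness conditions of Theorem 2, the constant $\sigma/(1-\alpha)$ suffices regardless of dimension.

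The algorithms of Theorems 1 and 2 are not recursive, and no claim is made about their computational cost. Misspecified classes and chains which are not uniformly ergodic are not covered.

## APPENDIX A. BASIC ESTIMATES

Positive constants $C,c$ may depend on the kernel, but not on the initial law or on $n$. If $\sigma=0$, it is replaced in the upper bounds by an arbitrarily small positive number.

By the Bellman equation, $\xi_{t+1}=d_{t+1}(J_*)$ is a martingale difference. For bounded $u,v$, put

$$Z_n(u)=\sum_{t<n}u(X_t)\xi_{t+1},\qquad Q_n(u)=\sum_{t<n}u(X_t)^2,$$

$$B_n(u,v)=\sum_{t<n}u(X_t)\big(v(X_t)-\alpha v(X_{t+1})\big).$$

The observable statistic used below is

$$T_n(u,J):=\sum_{t<n}u(X_t)d_{t+1}(J)=Z_n(u)-B_n(u,J-J_*).\tag{4}$$

On every path, the Cauchy–Schwarz inequality gives

$$B_n(u,u)\ge(1-\alpha)Q_n(u)-\|u\|_\infty^2,\qquad |B_n(u,v)|\le Q_n(u)^{1/2}\big(2Q_n(v)^{1/2}+\|v\|_\infty\big).\tag{5}$$

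**Lemma 2.** *(a) If $0\le g\le1$, $p\ge\pi(g)$ and $0<\delta\le1$, then*

$$P\Big(\Big|\sum_{t<n}g(X_t)-n\pi(g)\Big|>\delta np\Big)\le6e^{-c\delta^2np}.$$

*(b) If $\|u\|_\infty\le c$, then $E\exp\big(Z_n(u)-\tfrac12\sigma^2(1+C\|u\|_\infty)Q_n(u)\big)\le1$.*

*Proof.* (a) Write $P$ also for the transition operator. By A1, $\hat g=\sum_{j\ge0}(P^jg-\pi(g))$ is bounded by a constant, and $g+P\hat g=\hat g+\pi(g)$.

For small $|z|$, let $h=1+z\hat g\in[1/2,3/2]$ and $\vartheta=z-C_1z^2$. If $C_1$ is large enough, then $(e^\vartheta-1)Ph\le z$. Since $e^{\vartheta g}-1\le g(e^\vartheta-1)$,

$$e^{\vartheta g}Ph\le Ph+zg=h+z\pi(g)\le h\exp\big((z+Cz^2)\pi(g)\big).$$

Iteration gives

$$E\exp\Big(\vartheta\sum_{t<n}(g(X_t)-\pi(g))\Big)\le3\exp(Cz^2np).$$

Apply Markov's inequality with $z=\pm c_0\delta$ and $c_0$ small.

(b) By A2, the conditional expectation of $e^{z\xi_{t+1}}$ is at most $1+\sigma^2z^2/2+C|z|^3$ for small $|z|$. ∎

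Say that $J$ *beats* $J'$ at time $n$ if

$$T_n(J-J',J)+T_n(J-J',J')>0.$$

Two functions cannot beat each other.

**Lemma 3.** *There is a constant $b$ with the following property. Let $A\ge1$ bound the uniform norms of $J,J',J_*$. Suppose that $\|J-J'\|\ge b\|J-J_*\|$ and $n\|J-J'\|^2\ge bA^2$. Then $J$ beats $J'$ at time $n$, except with probability $C\exp(-cn\|J-J'\|^2/A^2)$.*

*Proof.* Put $u=J-J'$, $w=J-J_*$, $V=n\|u\|_\pi^2$ and $\eta=(1-\alpha)/40$. For large $b$, the hypotheses and A1 give $n\|w\|_\pi^2\le\eta^2V/2$ and $2A\le\eta V^{1/2}$.

Apply Lemma 2(a) to $u^2/4A^2$ and $w^2/4A^2$, and Lemma 2(b) to $-c_1u/A^2$ with $c_1$ small. Outside an event of probability $Ce^{-cV/A^2}$,

$$V/2\le Q_n(u)\le3V/2,\qquad Q_n(w)\le\eta^2V,\qquad Z_n(u)\ge-\eta V.$$

By (4) and (5), the comparison statistic then equals

$$2Z_n(u)+B_n(u,u)-2B_n(u,w)\ge\big((1-\alpha)/2-11\eta\big)V>0.\qquad∎$$

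## APPENDIX B. PROOFS OF THEOREM 1, LEMMA 1 AND COROLLARY 1

Let $n_k=\lceil t_k\rceil$, so that $4^ks_k\le n_k\le2\cdot4^ks_k$. Clearly (i) implies (iii).

### (iii) implies (ii)

Let $P_J$ be the law of the process (1). On the first $n$ transitions, the Kullback–Leibler divergence of $P_{J'}$ from $P_J$ is at most $Cn\|J-J'\|^2$.

For $a\ge1$, let $\mathcal K_a$ be the set of $J\in\mathcal J$ such that

$$P_J\big(\|\hat J_{n_i}-J\|\le2^{a-i}\text{ for all }i\ge a\big)\ge1/2 .$$

By (iii), these sets cover $\mathcal J$.

Fix $J\in\mathcal K_a$. For each $k$, take any finite configuration admitted in the definition of $N_k(J,\mathcal K_a)$. At most one of its points is within $2^{-k-1}$ of $J$. Delete that point if it exists, and call the remaining set $F_k$. For $J'\in F_k$, define

$$E(k,J')=\big\{\|\hat J_{n_i}-J'\|\le2^{a-i}\text{ for }a\le i\le k+a+3\big\}.$$

At most four of these events can occur together. Indeed, suppose that $E(k,J')$ and $E(k',J'')$ both occur, with $k\le k'$. Taking $i=k+a+3$ gives $\|J'-J''\|\le2^{-k-2}$. If $k'=k$, separation forces $J'=J''$. If $k'\ge k+4$, then

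$$\|J'-J''\|>2^{-k-1}-2^{2-k'}\ge2^{-k-2},$$

which is impossible. Consequently,

$$\sum_k\sum_{J'\in F_k}P_J(E(k,J'))\le4.\tag{6}$$

On the other hand, $P_{J'}(E(k,J'))\ge1/2$, and this event depends only on the first $n_{k+a+3}$ transitions. For any event $E$, the divergence of $P'$ from $P$ is at least $P'(E)\log(1/P(E))-\log2$. Hence

$$P_J(E(k,J'))\ge\tfrac14\exp\big(-2Cn_{k+a+3}4^{2-k}\big)\ge\tfrac14\exp(-a's_{k+a'}),$$

where the integer $a'$ does not depend on $k$. Substitution in (6) bounds the series (2) for $\mathcal K_a$, with $a'$ in place of $a$, by $16$.

### (ii) implies (i)

*Step 1: preparation.* Passing to a subset or increasing $a$ can only decrease the terms of (2), and $L^2(\mu)$ is separable. After a further countable splitting, it may therefore be assumed that each set $\mathcal K$ is nonempty, has diameter at most one, is uniformly bounded by $a$, and has series (2) at most $a$.

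The inequalities defining $N_k$ are strict. Therefore $N_k(J,\mathcal K)=N_k(J,\overline{\mathcal K})$, where the bar denotes closure in $L^2(\mu)$, and this quantity is lower semicontinuous in $J$. By Fatou's lemma,

$$\sum_k\big(N_k(J,\overline{\mathcal K})-1\big)e^{-as_{k+a}}\le a\qquad\text{for all }J\in\overline{\mathcal K}.\tag{7}$$

In particular, $N_k(J,\mathcal K)\le N_k(\mathcal K)\le\exp(2as_{k+a})$ for $J\in\overline{\mathcal K}$.

Let $\mathcal N_k$ be a maximal subset of $\mathcal K$ with mutual distances greater than $2^{-k}$. The part of $\mathcal K$ in a closed ball of radius $2^{1-l}$, centred in $\overline{\mathcal K}$, is covered by $N_l(\mathcal K)$ closed balls of radius $2^{-l}$ centred in $\mathcal K$. Iterating down to radius $2^{-k-1}$ gives, for $J\in\overline{\mathcal K}$ and $0\le i\le k$,

$$\#\{J'\in\mathcal N_k:\|J'-J\|\le2^{-i}\}\le\prod_{l=i+1}^{k+1}N_l(\mathcal K).\tag{8}$$

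Thus $\mathcal N_k$ is finite.

*Step 2: one set.* At time $m=n_{k+a+1}$, give each $J\in\mathcal N_k$ a score: the largest distance from $J$ to an element of $\mathcal N_k$ which $J$ does not beat. Output an element with the least score, and keep it until time $n_{k+a+2}$. Before the first update, output a fixed element of $\mathcal K$.

Suppose that $J_*\in\overline{\mathcal K}$. Choose $J^\circ\in\mathcal N_k$ with $\|J^\circ-J_*\|\le2^{-k}$, and write $s=s_{k+a+1}$. Consider the shell

$$\{J'\in\mathcal N_k:2^{-i-1}<\|J'-J_*\|\le2^{-i}\},\qquad j:=k-i\ge b_1,$$

where $b_1$ is a large constant depending on the process and on $a$.

For $J'$ in this shell, $\|J^\circ-J'\|\ge2^{-i-2}$ and $m\|J^\circ-J'\|^2\ge4^js$. By Lemma 3 and (8), the probability that $J^\circ$ fails to beat some member of the shell is at most

$$C\exp\big(2a(j+1)s-c4^js\big)\le Ce^{-(a+j)s}\le Ce^{-j}e^{-as_{i+1+a}}.$$

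If the shell is nonempty, then $N_{i+1}(J_*,\mathcal K)\ge2$. The sum of the failure probabilities over all $k$ and $i$ is therefore at most

$$C\sum_{j\ge b_1}e^{-j}\sum_{i\ge0}\big(N_{i+1}(J_*,\mathcal K)-1\big)e^{-as_{i+1+a}},$$

which is finite by (7). By the Borel–Cantelli lemma, w.p.1 the score of $J^\circ$ is $O(2^{-k})$.

Of the output and $J^\circ$, at least one does not beat the other. Their distance is thus at most the larger of their scores, which is that of $J^\circ$. Since $r(n)>2^{-k-a-2}$ for $n<n_{k+a+2}$, the error is $O(r(n))$ w.p.1.

*Step 3: choice of the set.* Enumerate the sets as $\mathcal K_1,\mathcal K_2,\dots$, with constants $a_1,a_2,\dots$. Let $j_*$ be the first index such that $J_*\in\overline{\mathcal K}_{j_*}$.

At stage $q$, consider the indices $j\le q$ with $a_j\le q$. Let $H_j$ be the output of Step 2 for $\mathcal K_j$ at time $2^q$, and put $\eta_q=r(2^q)^{1/2}\ge2^{-q/4}$. Compare the $H_j$ using only the transitions between times $2^q$ and $2^{q+1}$. Call $j$ *refuted* if $H_j$ is beaten by some $H_{j'}$ at distance at least $\eta_q$ from it. For $2^{q+1}\le n<2^{q+2}$, use the current output for the first unrefuted index, or for index one if there is none.

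By Step 2, w.p.1 eventually $\|H_{j_*}-J_*\|\le\eta_q/b$. On this event, apply Lemma 3 conditionally on the observations up to time $2^q$, with $A=q$. For large $q$, it shows that $H_{j_*}$ beats every candidate at distance at least $\eta_q$, except with probability $Cq\exp(-c2^{q/2}/q^2)$. This bound is summable.

So eventually $j_*$ is unrefuted. Each $j<j_*$ is eventually refuted, since $\mathcal K_j$ is at positive distance from $J_*$. Hence the selected index eventually equals $j_*$, and (i) follows. ∎

### Proof of Lemma 1

The closures of the sets in Step 1 cover $\Gamma$ and meet it in closed sets. By Baire's theorem, one of them contains a nonempty open subset $U$ of $\Gamma$. Apply (7). ∎

### Proof of Corollary 1

(i) When $s_k=1$, condition (2) says that $N_k(J,\mathcal K)=1$ for all large $k$. Every point of $\mathcal K$ is then isolated, so $\mathcal K$ is countable. Conversely, singletons satisfy (2), and Step 3 eventually selects $J_*$ itself.

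(ii) Here $s_k\asymp\log k$. Necessity follows from (7), and sufficiency from (2) with $a$ large.

(iii) Apply Lemma 1 to the connected set. By connectedness, it has points at every sufficiently small distance from $J\in U$. Thus $N_k(J,U)\ge2$ for all large $k$, and $\sum_ke^{-as_{k+a}}<\infty$. Monotonicity gives $s_k\ge c\log k$ for large $k$.

If $t_k\le n<t_{k+1}$, then $nr(n)^2\ge s_k$. Moreover, either $r(n)\ge n^{-1/4}$ or $k\ge c\log n$. In both cases $nr(n)^2\ge c\ell_n$ for large $n$. ∎

## APPENDIX C. UPPER BOUNDS IN THEOREMS 2 AND 3

The final estimates are recomputed at the times in $\mathcal G=\{\lceil\exp(q/\log q)\rceil:q\ge3\}$ and kept constant in between. The ratios of consecutive times tend to one, and

$$\sum_{n\in\mathcal G}e^{-(1+\varepsilon)\ell_n}<\infty\qquad\text{for every }\varepsilon>0.\tag{9}$$

It suffices to treat $n\in\mathcal G$. Write $\ell=\ell_n$ and $\rho=\rho_n$, so that $n\rho^2=2\ell$.

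### Proof of Theorem 2(i)

The given sets satisfy (2) for the rate $\rho_n$, and their properties survive the splitting in Step 1. Run the algorithm of Appendix B. It eventually selects a fixed set $\mathcal K$ with $J_*\in\overline{\mathcal K}$, and it produces $\tilde J_n$ with $\|\tilde J_n-J_*\|=O(\rho)$. This estimate is now refined within the selected set.

Since $\mu$ has full support, the uniform and $L^2$ topologies agree on the compact uniform closure of $\mathcal K$, which contains $J_*$. Hence there is a positive function $\omega(\varepsilon)\downarrow0$, as $\varepsilon\downarrow0$, with $\|J-J'\|_\infty\le\omega(\|J-J'\|)$ on that closure.

Let $L=L_n\to\infty$ be integers, and let $k$ be the least integer with $2^{-k}\le\rho/L$. Let $M$ be the largest number of points of $\mathcal N_k$ within $2L\rho$ of a point of $\overline{\mathcal K}$. By (8), $\log M=o(\ell)\log L$, provided that $L\le\log n$. Choose $L$, depending only on $\mathcal K$, to grow so slowly that

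$$L^4\log M=o(\ell),\qquad L^4\omega\to0,\qquad\text{where }\omega:=\omega(4L\rho).\tag{10}$$

Let $\mathcal C$ be the convex hull of the points of $\mathcal N_k$ within $L\rho$ of $\tilde J_n$. Define $\hat J_n\in\mathcal C$ by the constrained temporal-difference equation

$$T_n(J-\hat J_n,\hat J_n)\le0\qquad\text{for all }J\in\mathcal C.\tag{11}$$

This is a variational inequality for a continuous map on a simplex of weights, so Brouwer's theorem gives a solution. The lexicographically first solution is a measurable choice.

Choose a deterministic $J^\circ\in\mathcal N_k$ within $\rho/L$ of $J_*$, and put $w=J^\circ-J_*$. Let

$$\mathcal U=\{J-J^\circ:J\in\mathcal N_k,\ \|J-J_*\|\le2L\rho\},$$

and let $\mathcal V$ be its convex hull. Both sets are deterministic. The set $\mathcal U$ has at most $M$ elements, and every element of $\mathcal V$ has norm at most $3L\rho$ and uniform norm at most $\omega$.

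W.p.1, eventually $J^\circ\in\mathcal C$ and $v:=\hat J_n-J^\circ\in\mathcal V$. Taking $J=J^\circ$ in (11) and using (4) gives

$$B_n(v,v)\le Z_n(v)-B_n(v,w).\tag{12}$$

*The quadratic terms.* Apply Lemma 2(a) to $(u\pm u')^2/4\omega^2$, for $u,u'\in\mathcal U\cup\{w\}$, with $p=CL^2\rho^2/\omega^2$ and $\delta=L^{-5}$. Each failure probability is at most $6\exp(-c\ell L^{-8}\omega^{-2})$. By (10), their sum is eventually below $e^{-2\ell}$. Outside this event, polarization and convexity give

$$\big|Q_n(f)-n\|f\|_\pi^2\big|\le C\ell/L^3\qquad\text{for all }f\in\mathcal V\cup\{w\}.\tag{13}$$

In particular, $Q_n(w)=o(\ell)$.

*The noise term.* Let $f$ be an average of $L^4$ elements of $\mathcal U$, with repetitions allowed, and put $A_f=\max(\|f\|_\pi,\rho/L)$. Under (13), $Q_n(f)\le(1+o(1))nA_f^2$.

Apply Lemma 2(b) to $\pm\rho f/(\sigma A_f)$, whose uniform norm is at most $L\omega/\sigma\to0$. The probability that (13) holds while

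$$|Z_n(f)|\le(1+\varepsilon)\sigma n\rho A_f\tag{14}$$

fails is at most $2\exp(-(1+2\varepsilon-o(1))\ell)$. There are at most $M^{L^4}=e^{o(\ell)}$ such averages. By (9), w.p.1 the bounds (13) and (14) eventually hold for all of them. In particular, $|Z_n(u)|\le CL\ell$ for $u\in\mathcal U$.

Now write $v$ as a convex combination of $\mathcal U$. Draw $L^4$ elements independently with these weights, and let $f$ be their average. With respect to this sampling,

$$E\|f-v\|_\pi^2\le C\rho^2/L^2,\qquad E\,(Z_n(f)-Z_n(v))^2\le C\ell^2/L^2.$$

Some average therefore satisfies both $\|f-v\|_\pi\le C\rho/L$ and $|Z_n(f)-Z_n(v)|\le C\ell/L$. From (14),

$$Z_n(v)\le(1+\varepsilon)\sigma n\rho\|v\|_\pi+o(\ell).\tag{15}$$

Put $x=\|v\|_\pi/\rho$. Substitute (5), (13) and (15) in (12), and divide by $2\ell$. The result is

$$(1-\alpha-o(1))x^2\le(1+\varepsilon)\sigma x+o(1).$$

Since $\|w\|_\pi=o(\rho)$ and $\varepsilon$ is arbitrary, (3) follows. ∎

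### Proof of the upper bound in Theorem 3

Let $D=\#\{j:\lambda_j>1/n\}$. Then $D\to\infty$ and $D\le(\kappa+o(1))\ell$. Let $\hat J_n$ be the element of the span of $\phi_1,\dots,\phi_D$ which solves $T_n(\phi_j,\hat J_n)=0$ for $j\le D$. If this system is singular, put $\hat J_n=0$.

Let $J^\circ$ be the $D$-th partial sum of $J_*$, and put $w=J^\circ-J_*$. Then $\|w\|=O(1/n)$ and $\|w\|_\infty\to0$. Lemma 2(a) and (9) give $Q_n(w)=o(\ell)$ w.p.1.

Let $\psi=(\psi_1,\dots,\psi_D)$ be an $L^2(\pi)$-orthonormal basis of the span, and let $|\cdot|$ be the Euclidean norm. Then $|\psi(x)|^2\le CD$. Lemma 2(a), with $\delta=n^{-1/4}$, shows that the event

$$G_n=\Big\{n^{-1}\sum_{t<n}\psi(X_t)\psi(X_t)^T\text{ is within }CDn^{-1/4}\text{ of }I\text{ in operator norm}\Big\}$$

eventually holds w.p.1. On $G_n$, inequality (5) gives $B_n(f,f)\ge(1-\alpha-o(1))n\|f\|_\pi^2$ on the span, so the system is nonsingular.

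With $v=\hat J_n-J^\circ$, relation (12) holds with equality. Put $Z=(Z_n(\psi_j))_{j\le D}$. Then

$$(1-\alpha-o(1))\|v\|_\pi\le|Z|/n+o(\rho).\tag{16}$$

Fix $\sigma_1>\sigma$ and $b>0$. For large $n$ and $|\vartheta|\le n^{-1/4}$, Lemma 2(b) gives

$$E\big[\exp(\vartheta^TZ-\sigma_1^2n|\vartheta|^2/2);\,G_n\big]\le1.$$

Integrate this over the ball $|\vartheta|\le n^{-1/4}$, against the Gaussian law $N(0,bI/(\sigma_1^2n))$. The integral of the exponential over all of $R^D$ is

$$(1+b)^{-D/2}\exp\Big(\frac{b|Z|^2}{2(1+b)\sigma_1^2n}\Big).$$

If $|Z|\le n^{2/3}$, at least half of it comes from the ball, because the tilted Gaussian law has mean $O(n^{-1/3})$ and covariance at most $I/(\sigma_1^2n)$. Also, $P(|Z|>n^{2/3})\le CDn^{-1/3}$ by Chebyshev's inequality. Therefore

$$P\big(|Z|^2>2y\ell\sigma_1^2n;\,G_n\big)\le2(1+b)^{D/2}e^{-y\ell b/(1+b)}+CDn^{-1/3}.$$

If $y>y(\kappa)$, then $yb/(1+b)-(\kappa/2)\log(1+b)>1$ for $b=2y/\kappa-1$, or for large $b$ when $\kappa=0$. By (9), eventually $|Z|/n\le\sigma_1\sqrt y\,\rho$. Substitute this in (16), and let $\sigma_1\downarrow\sigma$ and $y\downarrow y(\kappa)$. ∎

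## APPENDIX D. LOWER BOUNDS IN THEOREMS 2 AND 3

Fix $h\in(0,1)$. Let $X_0$ have law $\mu$. At each step, let the chain stay where it is with probability $1-h$, and be redrawn from $\mu$ otherwise. This chain obeys A1 with $\pi=\mu$, and

$$E\big(u(X_0)-\alpha u(X_1)\big)^2\le\gamma^2\|u\|^2,\qquad\gamma^2:=(1-\alpha)^2+4h.\tag{17}$$

The costs are given by (1). Put $m_i=i!$, so that $\ell_{m_i}\sim\log i$.

**Lemma 4.** *Let $J_0$ be bounded, and let the $\phi_j$ be uniformly bounded and orthonormal. Let $y>0$ and integers $0\le D_i=O(\log i)$ satisfy*

$$\sum_ip_i=\infty,\qquad\text{where }p_i=P\big(\chi^2_{D_i}>2y\ell_{m_i}\big).$$

*For $i\ge i_0$, let $\eta_i$ be independent $N(0,i^{1/2}m_i^{-1}I_{D_i})$ vectors. Put*

$$J^{(i)}=J_0+\sum_{l=i_0}^i\sum_{j\le D_l}\eta_{lj}\phi_j .$$

*Then $J^{(i)}$ converges uniformly, almost surely, to a function $J$. For every algorithm and almost every such $J$,*

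$$\limsup_n\rho_n^{-1}\|\hat J_n-J\|\ge\sigma\sqrt y/\gamma\qquad P_J\text{-almost surely}.$$

*Proof.* Almost surely, $|\eta_i|^2=O(i^{1/2}m_i^{-1}\log i)$. This gives the uniform convergence, and also $\|J-J^{(i)}\|=o(\rho_{m_i})$.

Work under the joint law of $J$ and the observations. Fix $\varepsilon\in(0,1)$, and call stage $i$ *successful* if

$$\|\hat J_{m_i}-J^{(i)}\|\le(1-\varepsilon)\sigma\sqrt y\,\rho_{m_i}/\gamma .$$

Condition on the observations up to time $m_i$ and on all $\eta_l$ with $l\ne i$. This determines $\hat J_{m_i}$ and the outcomes of all earlier stages. The conditional law of $\eta_i$ is Gaussian, with precision matrix

$$i^{-1/2}m_iI+\sigma^{-2}\sum_{t<m_i}\zeta_t\zeta_t^T,\qquad\zeta_t=\big(\phi_j(X_t)-\alpha\phi_j(X_{t+1})\big)_{j\le D_i}.$$

The entries of the sum have variance $O(m_i)$. By (17), outside an event of probability $o(1)$, the conditional covariance is at least $(1-\varepsilon)^2\sigma^2I/(\gamma^2m_i)$.

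Among Euclidean balls of a given radius, the one centred at the mean has the largest Gaussian measure (Anderson, 1955). Project onto $\phi_1,\dots,\phi_{D_i}$. It follows that, outside the exceptional event, stage $i$ fails with conditional probability at least $p_i$.

Fix $i_1$, and let $g_i$ be the probability that stages $i_1,\dots,i$ are all successful. Then

$$g_{i-1}-g_i\ge p_i\big(g_{i-1}-o(1)\big).$$

Since $\sum p_i=\infty$, it follows that $g_i\to0$. As $i_1$ is arbitrary, infinitely many stages fail almost surely. Let $\varepsilon\downarrow0$ and apply Fubini's theorem. ∎

### Proof of Theorem 2(ii), and of the lower bound in Theorem 3 for $\kappa=0$

Let $J_0$ be the midpoint of a nondegenerate segment in $\mathcal J$, and let $\phi_1$ be its normalized direction. Take $D_i=1$ and $y<1$. Then $p_i=i^{-y+o(1)}$, so Lemma 4 applies. For large $i_0$, the function $J$ lies in the segment with positive probability. Choose $h$ small and $y$ close to one. ∎

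### Proof of the lower bound in Theorem 3 for $0<\kappa<\infty$

Take $0<\kappa'<\kappa$, $y\in(\kappa'/2,y(\kappa'))$, $J_0=0$ and $i_0$ large. Put $D_i'=\lfloor\kappa'\ell_{m_i}\rfloor$. Let $D_i=D_i'$ if $\lambda_{D_i'}\ge m_i^{-1/4}$, and let $D_i=0$ otherwise. The norm of $J$ in $\mathcal H$ is at most $\sum_im_i^{1/4}|\eta_i|$, which is finite almost surely. So $J\in\mathcal H$.

Choose $\kappa''\in(\kappa',\kappa)$. There are infinitely many $j$ with $j>\kappa''\log\log(1/\lambda_j)$. For such a $j$, let $i(j)$ be the least $i$ with $m_i^{-1/4}\le\lambda_j$. Uniformly for $i(j)\le i\le2i(j)$, one has $\ell_{m_i}\sim\log\log(1/\lambda_j)$. For large $j$, it follows that $D_i'\le j$, and hence $D_i=D_i'$, throughout this range.

By Cramér's theorem for the chi-square law,

$$p_i=i^{-\Lambda_{\kappa'}(y)+o(1)}$$

on these ranges, and $\Lambda_{\kappa'}(y)<1$. Thus $\sum p_i=\infty$, and Lemma 4 applies. Choose $h$ small, $\kappa'$ close to $\kappa$, and $y$ close to $y(\kappa')$. ∎

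### Proof of Theorem 3 for $\kappa=\infty$

Suppose that $\rho_n$ is attainable. Apply Lemma 1 to the Hilbert space $\mathcal H$. The set $U$ contains an $\mathcal H$-ball of some radius $\varepsilon$ around a point $J$. For every $D$, it therefore contains a $D$-dimensional $L^2$-ball of radius $\varepsilon\lambda_D$ around $J$.

Comparison of volumes gives $N_k(J,U)\ge4^D$ when $2^{2-k}\le\varepsilon\lambda_D$. Lemma 1 bounds $N_k(J,U)$ by a polynomial in $k$. Taking the least such $k$ gives $D=O(\log\log(1/\lambda_D))$, so $\kappa<\infty$. ∎
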